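\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Memorizing arbitrary data with almost no over-parameterization\\ via noisy SGD from standard initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that noisy stochastic gradient descent memorizes any $m$ labeled points in $\R^d$ with $\delta$-separated directions, on a $\tanh$ network with $\tilde O(\sqrt m)$ neurons and $\tilde O(m+d)$ weights. The initial weights are independent Gaussians of the usual variance, all layers are trained with the same step size, and the number of steps is polynomial in $m$, $d$ and $1/\delta$. The size of the network depends on $1/\delta$ only poly-logarithmically.
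\end{abstract}

\section{Introduction}

Networks trained by gradient methods fit arbitrary labels on real inputs, with a number of weights comparable to the number of examples \cite{zhang}. We would like a theorem that says the same. Given a dataset $(x_1,y_1),\ldots,(x_m,y_m)\in\R^d\times\{\pm1\}$, does training from a standard random initialization reach a function $h$ with $y_ih(x_i)>0$ for all $i$, when the network has only $\tilde O(m)$ weights and $\tilde O(\sqrt m)$ neurons?

Explicit constructions show that networks of this size can represent any labeling of separated points \cite{yun,vershynin}. Guarantees for training are much weaker. For worst-case inputs, the convergence results \cite{allenzhu,zougu,nguyen} and the bounds on the neural tangent kernel \cite{karhadkar} that we know of require a layer of at least $m$ neurons. The results at near optimal size restrict the data. Daniely \cite{daniely19} and Montanari and Zhong \cite{montanari} treat random points on the sphere, and Bombari, Amani and Mondelli \cite{bombari} treat deep networks on independent inputs with Lipschitz concentration. These works study the linearized network, or force the network to follow its linearization by duplicating neurons and scaling up the output. Bubeck, Eldan, Lee and Mikulincer \cite{bubeck} fit well-spread inputs by adding neurons greedily. Ge, Wang and Zhao \cite{ge} use quadratic activations, with generic or randomly perturbed inputs. Our starting point is the paper of Daniely \cite{daniely20}, which obtains near optimal size from a standard initialization, for Gaussian inputs with random labels. It asks about non-Gaussian inputs, stochastic gradient descent and other initializations.

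We answer the question above for {\em all} separated datasets and {\em all} labels, when a small amount of Gaussian noise is added to each step of SGD. The initial weights are independent, no layer is frozen or rescaled, and there is no regularization. As far as we know, this is the first guarantee for worst-case data and standard initialization with fewer neurons than examples.

\paragraph{Main Result.}
Let $0<\delta\le1$. We call the inputs {\em $\delta$-separated} if $d/2\le\|x_i\|^2\le2d$ for all $i$, and $\sin\angle(x_i,x_j)\ge\delta$ for all $i\ne j$. Any distinct points of norm at most $\sqrt d$ take this form after appending a coordinate equal to $\sqrt d$, with $\delta=\min_{i\neq j}\|x_i-x_j\|/(2\sqrt d)$. For instance, every subset of $\{\pm1\}^d$ is covered, with $\delta=1/\sqrt d$. Put
\[
N=\frac{md}{\delta},\qquad \Lambda=\ln N,\qquad k=\lceil\Lambda^2\rceil,\qquad q=\left\lceil\sqrt m\,\Lambda^3+\Lambda^{60}\right\rceil .
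\]
The notation $\tilde O$ hides powers of $\Lambda$, which we do not try to optimize. The network is
\[
h_\theta(x)=W_{D+1}\,\sigma(W_D\cdots\sigma(W_1x)),\qquad \theta=(W_1,\ldots,W_{D+1}),
\]
with a scalar output, and its hidden layers have widths
\[
k,\ \underbrace{q,\ldots,q}_{L_1},\ \underbrace{k,\ldots,k}_{L_2+1},\ \underbrace{q,\ldots,q}_{L_3}.
\]
We assume that (1) $\sigma$ is odd and smooth, with $\sigma,\sigma',\sigma''$ bounded, (2) $\sigma'$ is strictly decreasing on $[0,\infty)$, and (3) $\sigma'(t)\ge e^{-O(1+t^2)}$. Examples are $\tanh$, $\arctan$ and $\mathrm{erf}$.

The initial weights $\theta_0$ are independent. A weight in a layer with $n$ inputs is drawn from $\cn(0,\gamma^2/n)$, where the gain $\gamma$ is any constant larger than $1/\sigma'(0)$. For $\tanh$ this includes the customary gains $5/3$ and $\sqrt2$.

The loss of an example is $\ell(yh_\theta(x))$, where $\ell:\R\to[0,1]$ is smooth and strictly decreasing, with $\ell',\ell''$ bounded. For example, $\ell(t)=(1-\tanh t)^2/4$ is the square loss of a $\tanh$ output neuron. We train by noisy SGD, also known as stochastic gradient Langevin dynamics \cite{welling}:
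\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\,\nabla_\theta\,\ell\big(y_{i_t}h_{\theta_t}(x_{i_t})\big)+\sqrt{\frac{2\eta}{\beta m}}\;\zeta_t .
\end{equation}
Here the $i_t$ are uniform in $[m]$ and the $\zeta_t$ are standard Gaussian vectors, all independent.

\begin{theorem}\label{thm:main}
Fix $\sigma,\gamma,\ell$ as above. There are $L_1,L_2,L_3,\beta=\Theta(\ln N)$, a step size $\eta$ and a number of steps $T=N^{O(1)}$, depending only on $m,d,\delta$, for which the following holds. Let $x_1,\ldots,x_m$ be any $\delta$-separated inputs, let $y_1,\ldots,y_m\in\{\pm1\}$ be any labels, and let $t$ be uniform in $\{0,\ldots,T-1\}$. Then w.p. $1-o(1)$,
\[
y_ih_{\theta_t}(x_i)\ge1\qquad\text{for every }i\in[m].
\]
The $o(1)$ tends to zero as $N\to\infty$, uniformly over datasets.
\end{theorem}

The network has depth $O(\Lambda)$, $\tilde O(\sqrt m)$ neurons and $\tilde O(m+d)$ weights. The dependence on $m$ is optimal up to logarithms among networks of this depth with polynomially bounded weights. Indeed, rounding each weight to $O(\Lambda^2)$ bits changes the outputs by less than $1$, so realizing all $2^m$ labelings with margin $1$ takes $\Omega(m/\Lambda^2)$ weights. When $d\le\sqrt m$, this forces $\tilde\Omega(\sqrt m)$ neurons. (Much deeper networks with high precision weights can be smaller \cite{vardi}.)

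The proof relies on exploding gradients. The first wide block has enough weights to move the representation of one example in the narrow block, while keeping those of all other examples exactly fixed. We can guarantee this only over a tiny distance. However, the narrow block stretches the movement, and the last block scrambles it, so that the output on this example takes both signs along the way. The loss is therefore far from convex, but any single mistake can be corrected by crossing a barrier of constant height. At inverse temperature $\beta=\Theta(\ln N)$, such barriers are crossed in polynomial time, and each example is wrong with probability $o(1/m)$.

Several ingredients are borrowed. The expanding behavior of random $\tanh$ networks was described in \cite{poole}. The Hermite analysis of random layers follows \cite{dfs}, and the use of depth to make inputs nearly orthogonal appears in \cite{agarwal,vershynin}. Bounding a Jacobian by the Schur product theorem and the matrix Chernoff inequality follows \cite{oymak}. Our upper blocks replace the output scaling of lazy training \cite{chizat}. Drawing conclusions from small Fisher information, without proving mixing, follows \cite{bala,liu}, and our treatment of barriers is in the spirit of \cite{holley}.

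\paragraph{Open Questions}
Theorem \ref{thm:main} uses a deep network and many small steps, so it does not contain the one-step, depth-two result of \cite{daniely20}. Our proof needs the added noise, the bounded loss and the narrow block, and we do not know whether any of them can be dropped. It does not apply to $\tanh$ with gain exactly $1$, or to plain ReLU networks, whose random layers do not expand angles exponentially. Finally, the degree of the polynomial running time is large, and it is natural to ask whether $\tilde O(m)$ steps suffice.

\section{Proof of theorem \ref{thm:main}}

Throughout, $N$ is large, w.h.p. means w.p. $1-o(1)$, and $c,C$ are positive constants that depend only on $\sigma,\gamma,\ell$. The depths $L_1,L_2,L_3=\Theta(\Lambda)$ will be fixed in the order $L_1,L_3,L_2$. The constants in lemmas \ref{lem:crude}, \ref{lem:layer} and \ref{lem:spread} do not depend on these choices. We write $P$ for the number of weights, so $P\le N^{1+o(1)}$, and $B(R)$ for the Euclidean ball of radius $R$ around $\theta_0$ in $\R^P$. Matrix norms are operator norms. We fix
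\[
\beta=\frac{3\Lambda}{\ell(2)-\ell(3)} .
\]

\subsection{Some Standard Inequalities}

For the next two theorems see \cite{hdp,blm}, and for the third see \cite{tropp}.

\begin{theorem}[Bernstein]\label{thm:bern}
If $X_1,\ldots,X_n$ are i.i.d. with sub-exponential norm at most $b$, and $0<\xi\le1$, then $\Pr\left(\left|\frac1n\sum_jX_j-\E X_1\right|\ge\xi b\right)\le2e^{-c\xi^2n}$.
\end{theorem}

\begin{theorem}[Gaussian Concentration]\label{thm:gauss}
If $g\sim\cn(0,I)$ and $f$ is $b$-Lipschitz, then $\Var f(g)\le b^2$ and $\Pr(|f(g)-\E f(g)|\ge t)\le2e^{-t^2/(2b^2)}$. A standard Gaussian $n\times n'$ matrix has norm at most $\sqrt n+\sqrt{n'}+t$ w.p. at least $1-2e^{-t^2/2}$.
\end{theorem}

\begin{theorem}[Matrix Chernoff]\label{thm:chernoff}
Let $X_j$ be independent $n\times n$ matrices with $0\preceq X_j\preceq bI$ and $\sum_j\E X_j\succeq\mu I$. Then $\sum_jX_j\succeq\frac\mu2I$ w.p. at least $1-ne^{-\mu/(8b)}$.
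\end{theorem}

We write $\circ$ for the entrywise product, which preserves positive semidefiniteness by Schur's theorem. For $\psi\in\{\sigma,\sigma'\}$, let $c_r(\psi,\nu)$, $r\ge0$, be the coefficients of $z\mapsto\psi(\sqrt\nu z)$ in the orthonormal Hermite basis.

\begin{fact}[e.g. \cite{dfs}]\label{fact:hermite}
Let $Z,Z'$ be centered and jointly Gaussian, with variances $\nu,\nu'$ and correlation $\rho$. Then
\[
\E\psi(Z)\psi(Z')=\sum_rc_r(\psi,\nu)c_r(\psi,\nu')\rho^r,\qquad
\E\big(\E[\psi(Z')\mid Z]\big)^2=\sum_rc_r(\psi,\nu')^2\rho^{2r},
\]
and $\nu\,\E\sigma'(Z)^2=\sum_rr\,c_r(\sigma,\nu)^2$.
\end{fact}

Neither $\sigma$ nor $\sigma'$ is a polynomial, as both are bounded and non-constant. So for fixed $r_0$, the tail $\sum_{r\ge r_0}c_r(\psi,\nu)^2$ is positive. It is continuous in $\nu$, and hence bounded below on compact subsets of $(0,\infty)$.

\subsection{Proof}

We start with a rough bound on derivatives.

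\begin{lemma}\label{lem:crude}
W.h.p. the following holds. Take any $L$ consecutive layers, and view their output as a function of their input and their weights. For inputs of norm at most $N$, and weights within distance $1$ of their initial values, the first and second derivatives of this function have norm at most $e^{C(L+\Lambda)}$.
\end{lemma}
\begin{proof}
By theorem \ref{thm:gauss}, w.h.p. all weight matrices have norm at most $C$, except for at most three that increase the dimension, whose norms are at most $N$. So any product of consecutive input Jacobians among these $L$ layers has norm at most $N^3e^{CL}$. Since $\sigma$ is bounded, the first and second derivatives of a single layer, in its input and weights, are at most $N^C$. By the chain rule, a first or second derivative of the composition is a sum of $O(L^3)$ terms. Each involves at most three single-layer derivatives and at most three such products.
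\end{proof}

The main property that we need from the initialization is the following.

\begin{lemma}\label{lem:main}
There are $L_1,L_2,L_3=\Theta(\Lambda)$ and numbers $K,R$, depending only on $m,d,\delta$, with
\[
\max(N^7,e^\beta)\le K\le N^{O(1)},\qquad N^{-O(1)}\le R\le K^{-2},
\]
such that w.h.p. the following holds with $s=R/K^4$. For every $i\in[m]$ there is a smooth vector field $v_i$ on $B(2R)$, with flow $\Phi_u$, such that
\begin{enumerate}
\item $\|v_i\|\le K$ and $|\dv v_i|\le K$. In particular, $\Phi_u\theta\in B(2R)$ for $\theta\in B(R)$ and $u\in[0,s]$.
\item $h_{\Phi_u\theta}(x_j)=h_\theta(x_j)$ for all $j\ne i$, $\theta\in B(R)$ and $u\in[0,s]$.
\item For all $\theta\in B(R)$ and $y\in\{\pm1\}$, the set $\{u\in[0,s]:yh_{\Phi_u\theta}(x_i)\ge3\}$ has measure at least $s/N$.
\end{enumerate}
\end{lemma}

We first deduce theorem \ref{thm:main} from this lemma. Fix $\theta_0$ satisfying lemmas \ref{lem:crude} and \ref{lem:main}. Let $\omega:\R^P\to[0,1]$ be a smooth function that equals $1$ on $B(1/2)$, vanishes outside $B(1)$, and has gradient and Hessian of norm $O(1)$. Define
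\[
V_i(\theta)=\beta m\,\omega(\theta)\,\ell(y_ih_\theta(x_i)),\qquad V=\frac1m\sum_{i=1}^mV_i .
\]
Then $0\le V\le\beta m$. By lemma \ref{lem:crude} there is a deterministic $G$, with $N^2\le G\le N^{O(1)}$, that bounds $\|\nabla V_i\|$ and $\|\nabla^2V_i\|$ everywhere, and bounds $\|\nabla_\theta h_\theta(x_i)\|$ on $B(1)$. We will compare \eqref{eq:sgd} with the diffusion
\[
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad 0\le t\le\tau:=(R/K)^2,
\]
where $B_t$ is a Brownian motion. Let $\rho_t$ be the density of $X_t$. The Fisher information of a density $\rho$ relative to $e^{-V}$ is
\[
I(\rho)=\int\|\nabla(\ln\rho+V)\|^2\rho .
\]

\begin{lemma}\label{lem:diffusion}
For every starting point $X_0$,
\begin{enumerate}
\item $\E\|X_t-X_0\|^2\le N^3\tau$ for all $t\le\tau$.
\item $I(\rho_t)\le N^3/\tau$ for all but a $2/N$ fraction of the times $t\in[0,\tau]$.
\end{enumerate}
\end{lemma}
\begin{proof}
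As $V$ is smooth and compactly supported, $\rho_t$ is smooth and positive for $t>0$, has Gaussian tails together with its derivatives, and solves $\partial_t\rho_t=\dv(\rho_t\nabla(\ln\rho_t+V))$. Put $\mathcal F(t)=\int\rho_t(\ln\rho_t+V)$ and $M(t)=\E\|X_t-X_0\|^2$. Integration by parts, and Cauchy--Schwarz, give the standard relations (see \cite{ags})
\[
\mathcal F'(t)=-I(\rho_t),\qquad M'(t)\le2\sqrt{M(t)I(\rho_t)} .
\]
Let $t_0=\tau/G^2$ and $A=\int_{t_0}^\tau I(\rho_t)\,dt=\mathcal F(t_0)-\mathcal F(\tau)$. For $t\le t_0$ we have $M(t)\le2t^2G^2+4Pt\le6P\tau$. For $t_0\le t\le\tau$ we have $\sqrt{M(t)}\le\sqrt{M(t_0)}+\sqrt{\tau A}$. Hence
\begin{equation}\label{eq:moment}
M(t)\le12P\tau+2\tau A\qquad\text{for all }t\le\tau .
\end{equation}
By Girsanov's theorem, the relative entropy of $\rho_{t_0}$ with respect to $\cn(X_0,2t_0I)$ is at most $t_0G^2/4\le1/4$. The relative entropy of $\rho_\tau$ with respect to $\cn(X_0,2\tau I)$ is non-negative. Therefore
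\[
\mathcal F(t_0)\le\beta m+\frac14-\frac P2\ln(4\pi t_0),\qquad
\mathcal F(\tau)\ge-\frac P2\ln(4\pi\tau)-\frac{M(\tau)}{4\tau}.
\]
So $A$ is finite, and \eqref{eq:moment} gives $A\le\beta m+\frac14+P\ln G+3P+\frac A2$. It follows that $A\le N^2$. The first part now follows from \eqref{eq:moment}, and the second from Markov's inequality and $t_0\le\tau/N$.
\end{proof}

Next we show that a density with small Fisher information gives little mass to mistakes.

\begin{lemma}\label{lem:mistakes}
Let $\rho$ be a smooth positive probability density with $I(\rho)\le N^3/\tau$. Then for every $i$, the set $E_i=\{\theta\in B(R):y_ih_\theta(x_i)<2\}$ satisfies $\int_{E_i}\rho\le5N^{-2}$.
\end{lemma}
\begin{proof}
Let $f=\sqrt{\rho e^V}$, so that $I(\rho)=4\int\|\nabla f\|^2e^{-V}$. Let $\Phi_u$ be the flow of $v_i$, and fix $\theta\in E_i$. For $u\in[0,s]$, Cauchy--Schwarz gives
\begin{equation}\label{eq:path}
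f(\theta)^2\le2f(\Phi_u\theta)^2+2sK^2\int_0^s\|\nabla f(\Phi_w\theta)\|^2\,dw .
\end{equation}
Along the flow $\omega=1$, and only the loss of example $i$ changes. Hence $e^{-V(\theta)}\le e^\beta e^{-V(\Phi_w\theta)}$ for all $w\in[0,s]$. Let $U$ be the set in part 3 of lemma \ref{lem:main}, with $y=y_i$. For $u\in U$ we have the stronger bound
\[
e^{-V(\theta)}\le e^{-\beta(\ell(2)-\ell(3))}e^{-V(\Phi_u\theta)}=N^{-3}e^{-V(\Phi_u\theta)} .
\]
Multiply \eqref{eq:path} by $e^{-V(\theta)}$ and average over $u\in U$. As $U$ has measure at least $s/N$,
\[
\rho(\theta)\le\frac{2}{N^2s}\int_0^s\rho(\Phi_u\theta)\,du+2sK^2e^\beta\int_0^s\big(\|\nabla f\|^2e^{-V}\big)(\Phi_w\theta)\,dw .
\]
Each $\Phi_u$ is injective on $B(R)$, with Jacobian determinant at least $e^{-sK}\ge\frac12$. Integrating over $E_i$ and changing variables, we get
\[
\int_{E_i}\rho\le4N^{-2}+s^2K^2e^\beta I(\rho)\le4N^{-2}+N^3K^{-3}\le5N^{-2},
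\]
where we used $s^2=\tau K^{-6}$ and $e^\beta\le K$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Put $T=\lceil G^5\rceil$, $a=\tau/T$ and $\eta=\beta ma$. Start the diffusion at $\theta_0$, and let $t$ be uniform in $[0,\tau)$. By lemma \ref{lem:diffusion}, $\Pr(X_t\notin B(R))\le N^3/K^2$. Together with lemma \ref{lem:mistakes} and $m\le N$, this shows that w.h.p. $y_ih_{X_t}(x_i)\ge2$ for all $i$.

The whole path stays in $B(2R)$ w.h.p. To see this, suppose that it reaches the boundary by time $\tau$. By the strong Markov property and lemma \ref{lem:diffusion}, with conditional probability at least $\frac12$ the point $X_\tau$ is at distance less than $R$ from the exit point, and so lies outside $B(R)$. The probability of exiting is thus at most $2N^3/K^2$.

Let $j=\lfloor t/a\rfloor$, which is uniform in $\{0,\ldots,T-1\}$. We have $\E\|X_t-X_{ja}\|\le aG+\sqrt{2aP}=o(1/G)$. Hence w.h.p. $y_ih_{X_{ja}}(x_i)\ge1$ for all $i$.

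It remains to discretize, which we do as in \cite{dalalyan,das}. Consider the two chains
\[
Y_{j+1}=Y_j-a\nabla V(Y_j)+\sqrt{2a}\,\zeta_j,\qquad
Z_{j+1}=Z_j-a\nabla V_{i_j}(Z_j)+\sqrt{2a}\,\zeta_j,
\]
both started at $\theta_0$. Interpolate $Y$ by a diffusion whose drift is constant during each step. By Girsanov's theorem, the relative entropy of $(Y_j)_{j\le T}$ with respect to $(X_{ja})_{j\le T}$ is at most $\frac\tau4G^2(a^2G^2+2aP)=o(1)$.

From a given point, a step of $Y$ is a Gaussian, and a step of $Z$ is a mixture of Gaussians with the same covariance. Write $\Delta_i=\nabla V_i-\nabla V$ at this point, and let $i,i'$ be independent and uniform in $[m]$. The chi-square divergence of the mixture from the Gaussian equals
\[
\E\exp\left(\tfrac a2\inner{\Delta_i,\Delta_{i'}}\right)-1\le4a^2G^4 .
\]
Here we used $\E\Delta_i=0$, $\|\Delta_i\|\le2G$, and $e^x\le1+x+x^2$ for $|x|\le1$. Relative entropy is at most the chi-square divergence. So by the chain rule, the relative entropy of $(Z_j)_{j\le T}$ with respect to $(Y_j)_{j\le T}$ is at most $4Ta^2G^4=o(1)$.

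By Pinsker's inequality, the sequences $(Z_j)$ and $(X_{ja})$ are at total variation distance $o(1)$. So w.h.p. $Z$ stays in $B(2R)$, and its iterate at a uniform time has all margins at least $1$. Finally, $Z$ coincides with \eqref{eq:sgd} as long as it stays in $B(2R)$, because $\omega=1$ on $B(1/2)$.
\end{proof}

\subsection{Proof of lemma \ref{lem:main}}

For $h\in\R^n$, let $\nu(h)=\gamma^2\|h\|^2/n$. If $W$ is the matrix of a random layer, the coordinates of $Wh$ are independent $\cn(0,\nu(h))$ variables. For $Z\sim\cn(0,\nu)$ define
\[
Q(\nu)=\gamma^2\,\E\sigma(Z)^2,\qquad \chi(\nu)=\gamma\sqrt{\E\sigma'(Z)^2}.
\]
The ratio $Q(\nu)/\nu$ tends to $\gamma^2\sigma'(0)^2>1$ as $\nu\to0$, and to $0$ as $\nu\to\infty$. So $Q$ has a fixed point $\nu_*>0$. Fix an interval $\ci=[\nu_*/C,C\nu_*]$, with $C\ge2$, that contains $[\gamma^2/2,2\gamma^2]$. We call $h$ {\em admissible} if $\nu(h)\in\ci$. All inputs are admissible.

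Since $0<t\sigma'(t)<\sigma(t)$ for $t>0$, we have $0<\nu Q'(\nu)=\gamma^2\E[Z\sigma'(Z)\sigma(Z)]<Q(\nu)$. By compactness,
\begin{equation}\label{eq:contract}
|\ln(Q(\nu)/\nu_*)|\le(1-c)\,|\ln(\nu/\nu_*)|\qquad\text{for }\nu\in\ci .
\end{equation}
As $\sigma$ is odd and non-linear, fact \ref{fact:hermite} gives $\nu\,\E\sigma'(Z)^2>\E\sigma(Z)^2$. Hence
\[
\chi:=\chi(\nu_*)>1 .
\]

\begin{lemma}\label{lem:layer}
There is a constant $c_0\in(0,1]$ for which the following holds. Let $h,h'\in\R^n$ be admissible, let $v\in\R^n$, and let $0<\xi\le\frac12$. Let $W$ be the matrix of a random layer with $n'$ neurons, and put $h_+=\sigma(Wh)$, $h'_+=\sigma(Wh')$. Then w.p. at least $1-Ce^{-c\xi^2n'}$,
\begin{enumerate}
\item $|\ln(\nu(h_+)/\nu_*)|\le(1-c)|\ln(\nu(h)/\nu_*)|+\xi$, and likewise for $h'$.
\item If $S=\sin^2\angle(h,h')$, then $\sin^2\angle(h_+,h'_+)\ge(1-\xi)\,S\,(1+c_0(1-S))$.
\item If $n'=n$, then the Jacobian $A=\diag(\sigma'(Wh))W$ satisfies
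\[
\|Av\|\le e^\xi\chi(\nu(h))\,\|v\|,\qquad \dist(Av,\R h_+)\ge e^{-\xi}\chi(\nu(h))\dist(v,\R h).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\xi^2n'\ge C$, and it suffices to prove the lemma with $O(\xi)$ in place of $\xi$. The first part follows from theorem \ref{thm:bern} and \eqref{eq:contract}. For the others, write $z=Wh$.

\begin{claim}\label{claim:dist}
Let $g\sim\cn(0,I_{n'})$ be independent of $z$, and let $Y_j=f(z_j,g_j)$, where $f$ is $b$-Lipschitz in its second argument. Suppose that $\mu:=\E\Var(Y_1\mid z_1)\ge cb^2$. Then $\dist(Y,\R h_+)^2\ge(1-O(\xi))n'\mu$ w.p. at least $1-Ce^{-c\xi^2n'}$.
\end{claim}
\begin{proof}
The variables $\Var(Y_j\mid z_j)$ are i.i.d. and lie in $[0,b^2]$. By theorem \ref{thm:bern}, their sum is at least $(1-\xi)n'\mu$ with the stated probability. Condition on such a $z$. The covariance of $Y$ is then diagonal, and projecting out one direction reduces its trace by at most $b^2$. So $\E\dist(Y,\R h_+)^2\ge(1-\xi)n'\mu-b^2$. The distance is a $b$-Lipschitz function of $g$. By theorem \ref{thm:gauss}, its squared mean is at least $(1-\xi)n'\mu-2b^2$, and it is within $\xi\sqrt{n'\mu}$ of its mean with the stated probability.
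\end{proof}

For the second part, write $Wh'=\alpha z+\sqrt{\nu(h')S}\,g$ with $\alpha\in\R$, and take $Y=h'_+$. Then $b^2=O(S)$. Abbreviate $c_r=c_r(\sigma,\nu(h'))$. The coefficient of degree zero vanishes, so by fact \ref{fact:hermite},
\[
\mu=\sum_{r\ge1}c_r^2\big(1-(1-S)^r\big)\ge S\sum_{r\ge1}c_r^2+S(1-S)\sum_{r\ge2}c_r^2 .
\]
Also, $\|h'_+\|^2\le(1+\xi)n'\sum_{r\ge1}c_r^2$ by theorem \ref{thm:bern}. Divide the bound of claim \ref{claim:dist} by this bound, and let $c_0$ be the minimum over $\ci$ of $\sum_{r\ge2}c_r^2/\sum_{r\ge1}c_r^2$.

For the third part, write $Wv=\alpha z+\alpha'g$, where $\alpha'=\gamma\dist(v,\R h)/\sqrt n$. Take $Y=Av$, that is, $Y_j=\sigma'(z_j)(\alpha z_j+\alpha'g_j)$. Then $n\mu=\chi(\nu(h))^2\dist(v,\R h)^2$, and claim \ref{claim:dist} gives the lower bound. Since $\sigma'(t)^2$ decreases with $|t|$, the variables $\sigma'(z_1)^2$ and $z_1^2$ are negatively correlated. Hence
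\[
\E Y_1^2\le\E\sigma'(z_1)^2\cdot\E(\alpha z_1+\alpha'g_1)^2=\chi(\nu(h))^2\|v\|^2/n .
\]
As $Y_1^2$ has sub-exponential norm $O(\|v\|^2/n)$, theorem \ref{thm:bern} gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $h,h'$ be admissible, with $\sin\angle(h,h')\ge\delta'>0$. Pass them through $L$ random layers of width $q$, and let $h_t,h'_t$ be their images after $t$ layers. W.p. at least $1-CLe^{-c\sqrt q}$, all images are admissible, and for all $t$ with $C\ln(q/\delta')\le t\le L$,
\[
|\cos\angle(h_t,h'_t)|\le Cq^{-1/8},\qquad |\ln(\nu(h_t)/\nu_*)|\le Cq^{-1/4}.
\]
\end{lemma}
\begin{proof}
Apply lemma \ref{lem:layer} to each layer in turn, with $\xi=q^{-1/4}$. Its first part gives admissibility and the second bound. Let $S_t=\sin^2\angle(h_t,h'_t)$. While $S_t\le\frac12$, we have $S_{t+1}\ge(1+c_0/4)S_t$. The map $S\mapsto S(1+c_0(1-S))$ is increasing on $[0,1]$, so once $S_t\ge\frac12$ this remains true. From then on, $1-S_{t+1}\le(1-c_0/2)(1-S_t)+\xi$.
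\end{proof}

We now fix $L_1$. Apply lemma \ref{lem:layer} to the first layer with $\xi=\Lambda^{-1/4}$. It fails w.p. at most $Ce^{-c\Lambda^{3/2}}$ for each pair of inputs. So w.h.p. the images of the inputs are admissible, and the sines of their angles are at least $\delta/2$. Choose $L_1=\Theta(\Lambda)$ so that w.h.p. the bounds of lemma \ref{lem:spread} hold for all inputs in each of the last three layers of the first wide block.

Let $H_i(\theta)\in\R^k$ be the output on $x_i$ of the first narrow layer after this block, and let $H=(H_1,\ldots,H_m)\in\R^{mk}$. Let $W$ be the $q\times q$ matrix of the last layer of the block, and let $J(\theta)=\partial H/\partial W$. The next lemma shows that $W$ can move the vectors $H_i$ independently of each other.

\begin{lemma}\label{lem:jacobian}
W.h.p. $J(\theta_0)J(\theta_0)^T\succeq N^{-C}I_{mk}$.
\end{lemma}
\begin{proof}
Let $Z\in\R^m$ be a centered Gaussian vector with variances $\nu_i\in\ci$, whose correlation matrix $\Sigma$ has off-diagonal entries at most $Cq^{-1/8}$ in absolute value. For $r\ge17$, the off-diagonal entries of $\Sigma^{\circ r}$ are at most $1/(2m)$ in absolute value, so $\Sigma^{\circ r}\succeq I/2$. Let $\psi\in\{\sigma,\sigma'\}$ and $C_r=\diag(c_r(\psi,\nu_i))_{i\le m}$. By fact \ref{fact:hermite},
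\begin{equation}\label{eq:kernel}
\E\,\psi(Z)\psi(Z)^T=\sum_rC_r\Sigma^{\circ r}C_r\succeq\frac12\sum_{r\ge17}C_r^2\succeq cI .
\end{equation}
Let $\phi_i\in\R^q$ be the input of $W$ on example $i$, and let $\Psi$ be the $m\times q$ matrix with rows $\phi_i^T$. Define
\[
M=\Psi(I+\Psi^T\Psi)^{-1}\Psi^T,\qquad\text{so that}\qquad 0\preceq M\preceq I\quad\text{and}\quad M\preceq\Psi\Psi^T .
\]

\begin{claim}\label{claim:leverage}
W.h.p. $M_{ii}\ge c\min(1,q/(km))$ for all $i$.
\end{claim}
\begin{proof}
Condition on the inputs of the layer that computes the $\phi_i$. The columns $\varphi_1,\ldots,\varphi_q$ of $\Psi$ are then i.i.d. with bounded entries, and $\Gamma=\E\varphi_1\varphi_1^T\succeq cI$ by \eqref{eq:kernel}. Fix $i$, and take $k$ disjoint subsets of $[q]$ of size $p=\lfloor q/k\rfloor$. For one such subset, define $w\in\R^q$ by $w_j=\frac1p(\Gamma^{-1}\varphi_j)_i$ for $j$ in the subset, and $w_j=0$ otherwise.

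The mean of $\Psi w$ is the $i$'th standard basis vector. Since $\E(\Gamma^{-1}\varphi_j)_i^2=(\Gamma^{-1})_{ii}\le C$, every coordinate of $\Psi w$ has variance at most $C/p$, and $\E\|w\|^2\le C/p$. By the inequalities of Chebyshev and Markov, w.p. at least $\frac12$,
\[
\inner{w,\phi_i}\ge\tfrac12\qquad\text{and}\qquad\|w\|^2+\|\Psi w\|^2\le C(1+m/p).
\]
By independence, this happens for at least one subset w.p. at least $1-2^{-k}$. By Cauchy--Schwarz, $\inner{w,\phi_i}^2\le M_{ii}(\|w\|^2+\|\Psi w\|^2)$. A union bound over $i$ proves the claim.
\end{proof}

Now condition on $\Psi$. Let $w_1,\ldots,w_q$ be the rows of $W$, and let $b_1,\ldots,b_q\in\R^k$ be the columns of the next weight matrix. Thus $H_i=\sigma(z_i)$, where $z_i=\sum_jb_j\sigma(\inner{w_j,\phi_i})$. Put $D_j=\diag(\sigma'(\inner{w_j,\phi_i}))_{i\le m}$. The Jacobian $J_z$ of $z=(z_1,\ldots,z_m)$ with respect to $W$ satisfies
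\[
J_zJ_z^T=\sum_{j=1}^q(D_j\Psi\Psi^TD_j)\otimes b_jb_j^T\succeq\min_j\|b_j\|^2\sum_{j=1}^qX_j,
\qquad X_j=(D_jMD_j)\otimes\frac{b_jb_j^T}{\|b_j\|^2}.
\]
The $X_j$ are independent, and $0\preceq X_j\preceq CI$. The matrix $\E D_jMD_j$ is the entrywise product of $M$ with a matrix of the form \eqref{eq:kernel}, so it dominates $cI\circ M$. By claim \ref{claim:leverage},
\[
\sum_j\E X_j\succeq c\,\frac qk\min\left(1,\frac q{km}\right)I\succeq c\Lambda^2I .
\]
Theorem \ref{thm:chernoff} gives $\sum_jX_j\succeq I$ w.h.p. Also, w.h.p. $\|b_j\|^2\ge\gamma^2/q$ for all $j$. Finally, given the earlier layers, the coordinates of $z$ are Gaussians of bounded variance. So w.h.p. all of them are at most $C\sqrt\Lambda$ in absolute value, and then $\sigma'(z)\ge N^{-C}$ coordinatewise. As $J=\diag(\sigma'(z))J_z$, the lemma follows.
\end{proof}

We turn to the narrow block. Write $n=L_2$, and let $U_1,\ldots,U_n$ be the initial values of its $k\times k$ matrices. A {\em configuration} $\pi=(\tilde h_0,\tilde U_1,\ldots,\tilde U_n)$ consists of an input and weights for these $n$ layers, and we denote its output by $F(\pi)\in\R^k$. Distances between configurations are Euclidean. The initial configuration of example $i$ is $\pi_i=(H_i(\theta_0),U_1,\ldots,U_n)$. Choose a unit vector $e_i\perp H_i(\theta_0)$, as a function of $H_i(\theta_0)$ alone. We write $\pi+ue_i$ for the configuration obtained from $\pi$ by adding $ue_i$ to its input. Put
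\[
\epsilon=N^{-6}\chi^{-n}.
\]

\begin{lemma}\label{lem:stretch}
For any choice of $n=O(\Lambda)$, w.h.p. the following holds for all $i$. If $\|\pi-\pi_i\|\le\epsilon/2$ and $u,u'\in[0,\epsilon/2]$, then $F(\pi+ue_i)$ is admissible and
\[
\sin\angle\big(F(\pi+ue_i),F(\pi+u'e_i)\big)\ge N^{-2}\chi^n|u-u'| .
\]
\end{lemma}
\begin{proof}
Let $h_0,\ldots,h_n$ be the trajectory of $\pi_i$. Let $A_t=\diag(\sigma'(U_th_{t-1}))U_t$ and $A_{b,a}=A_b\cdots A_{a+1}$, with $A_{a,a}=I$. We use lemma \ref{lem:layer} with $\xi=\Lambda^{-1/4}$. Its failure probability $Ce^{-c\Lambda^{3/2}}$ allows a union bound over $N^{O(1)}$ applications. By its first part, $|\ln(\nu(h_t)/\nu_*)|=O(\xi)$ for all $t$, so $\chi(\nu(h_t))=\chi e^{O(\xi)}$. Apply its third part, layer after layer, to the images of $e_i$, and to the images of each standard basis vector started at each layer. These vectors are independent of the next weight matrix. Since $\sqrt k\,e^{O(\xi n)}=N^{o(1)}$, we obtain w.h.p.
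\begin{equation}\label{eq:lyapunov}
\|A_{b,a}\|\le N\chi^{b-a}\quad(0\le a\le b\le n),\qquad\dist(A_{n,0}e_i,\R h_n)\ge\chi^n/N .
\end{equation}
W.h.p. we also have $\|U_t\|\le C$ for all $t$. The rest of the proof is deterministic.

Take any configuration within $\epsilon$ of $\pi_i$, with trajectory $\tilde h_t$ and Jacobians $\tilde A_t$. Put $\Delta_t=\tilde h_t-h_t$. Taylor's theorem gives
\[
\|\Delta_t-A_t\Delta_{t-1}\|\le C\|\Delta_{t-1}\|^2+C\sqrt k\,\epsilon .
\]
We claim that $\|\Delta_t\|\le N^2\epsilon\chi^t$. This holds for $t=0$. If it holds before time $t$, then by \eqref{eq:lyapunov},
\begin{align*}
\|\Delta_t\|&\le N\chi^t\epsilon+C\sum_{a=1}^tN\chi^{t-a}\left(N^4\epsilon^2\chi^{2a}+\sqrt k\,\epsilon\right)\\
&\le CN\epsilon\chi^t\left(1+N^4\epsilon\chi^n+\sqrt k\right)\le N^2\epsilon\chi^t .
\end{align*}
In particular $\|\tilde h_n-h_n\|\le N^{-4}$, so $\tilde h_n$ is admissible. Moreover,
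\[
\kappa:=\sum_{t=1}^n\|\tilde A_t-A_t\|\le C\sum_{t=1}^n\left(\|\Delta_{t-1}\|+\sqrt k\,\epsilon\right)\le CN^{-4}.
\]
Expand the product of the matrices $A_t+(\tilde A_t-A_t)$. By \eqref{eq:lyapunov}, the terms that contain $j$ differences contribute at most $N^{j+1}\kappa^j\chi^n$ in total. Summing over $j\ge1$,
\[
\|\tilde A_n\cdots\tilde A_1-A_{n,0}\|\le CN^{-2}\chi^n .
\]
Now write $F_u=F(\pi+ue_i)$. Integrating the last bound along the segment gives
\[
\|F_{u'}-F_u-(u'-u)A_{n,0}e_i\|\le CN^{-2}\chi^n|u-u'| .
\]
Since $\|F_u-h_n\|\le N^{-4}$ and $\|h_n\|\ge1$, the orthogonal projections onto $\R F_u$ and $\R h_n$ differ by $O(N^{-4})$. By \eqref{eq:lyapunov},
\[
\dist(F_{u'},\R F_u)\ge\left(N^{-1}-CN^{-2}-CN^{-3}\right)\chi^n|u-u'| .
\]
Dividing by $\|F_{u'}\|\le C\sqrt k$ completes the proof.
\end{proof}

It remains to put the three blocks together.

\begin{proof}[Proof of lemma \ref{lem:main}]
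Let $\bar e_i\in\R^{mk}$ have $e_i$ in its $i$'th block and zeros elsewhere. Define $v_i(\theta)$ to be
\[
J(\theta)^T\big(J(\theta)J(\theta)^T\big)^{-1}\bar e_i
\]
in the coordinates of $W$, and zero in all other coordinates. As $L_1$ has been fixed, lemma \ref{lem:crude} bounds the first and second derivatives of $H$ on $B(1)$ by $N^C$. By lemma \ref{lem:jacobian}, we have $JJ^T\succeq N^{-C}I$ on a ball of radius $N^{-C'}$. On this ball $v_i$ is smooth, and $v_i$ and its derivative are bounded by $N^{C''}$. None of these exponents depends on $L_2$ or $L_3$. We can therefore fix a power $K\ge\max(N^7,e^\beta)$ of $N$, {\em before choosing $L_2$ and $L_3$}, such that on $B(1/K)$ the map $H$ is $K$-Lipschitz, $\|v_i\|\le K$ and $|\dv v_i|\le K$.

Next, choose $L_3=\Theta(\Lambda)$ large enough for lemma \ref{lem:spread} with $\delta'=K^{-7}$. Let $g_\theta:\R^k\to\R$ be the function computed by the last wide block and the output layer, and let $g=g_{\theta_0}$. Finally, choose $n=L_2=\Theta(\Lambda)$ so that $\chi^n$ exceeds the bound of lemma \ref{lem:crude} for these $L_3+1$ layers. Put
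\[
R=K^{-2}\chi^{-n},\qquad\text{so that}\qquad s=K^{-6}\chi^{-n}\le\epsilon/2 .
\]
With this choice the last block hardly changes on $B(2R)$:
\begin{equation}\label{eq:frozen}
|g_\theta(h)-g(h)|\le2R\chi^n\le1\qquad\text{for all }\theta\in B(2R),\ \|h\|\le N .
\end{equation}

Part 1 holds because $2R\le1/K$ and $sK\le R$. The flow changes no weights other than $W$, and by the definition of $v_i$,
\begin{equation}\label{eq:flow}
H(\Phi_u\theta)=H(\theta)+u\bar e_i .
\end{equation}
This proves part 2. For part 3, let $r=\lceil\Lambda^7\rceil$.

\begin{claim}\label{claim:scramble}
W.h.p., for all $i$, all $y\in\{\pm1\}$ and all $\pi$ with $\|\pi-\pi_i\|\le\epsilon/2$, there is $j\in\{0,\ldots,r-1\}$ with $y\,g\big(F(\pi+\frac{js}re_i)\big)\ge4$.
\end{claim}
\begin{proof}
Condition on all weights below the last block, and assume that lemma \ref{lem:stretch} holds. On the event of lemma \ref{lem:crude}, the composition of $F$ and $g$ is $\lambda$-Lipschitz within distance $1$ of $\pi_i$, for a deterministic $\lambda=N^{O(1)}$. Take a $(1/\lambda)$-net of the ball of radius $\epsilon/2$ around each $\pi_i$. Configurations have dimension $k+nk^2=O(\Lambda^5)$, so these nets have $e^{O(\Lambda^6)}$ points in total. They do not depend on the weights of $g$. It suffices to prove the claim for net points, with $5$ in place of $4$.

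Fix a net point $\pi$. By lemma \ref{lem:stretch}, the $r$ vectors $F(\pi+\frac{js}re_i)$ are admissible, and the sines of their angles are at least $N^{-2}\chi^ns/r\ge K^{-7}$. By lemma \ref{lem:spread}, except w.p. $Cr^2L_3e^{-c\sqrt q}\le e^{-r}$, their images in the last hidden layer are admissible, and have cosines at most $Cq^{-1/8}\le1/(2r)$ in absolute value.

Condition on such images. The $r$ outputs then form a centered Gaussian vector, with covariance between $c_1I$ and $CI$ for a constant $c_1>0$. Write it as $Y+\sqrt{c_1}\,Y'$, where $Y'$ is standard, and $Y$ is an independent centered Gaussian vector with covariance at most $CI$. By theorem \ref{thm:gauss}, except w.p. $2e^{-r}$ we have $\|Y\|^2\le Cr$, so half of the coordinates of $Y$ are bounded by a constant. Given $Y$, each of the corresponding outputs, multiplied by $y$, exceeds $5$ independently with probability at least $c$. The claim therefore fails for $\pi$ and $y$ w.p. at most $Ce^{-cr}$. As $r\ge\Lambda^7$, a union bound over the nets finishes the proof.
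\end{proof}

Fix $\theta\in B(R)$, $y\in\{\pm1\}$ and $u_0\in[0,s/r)$. Let $\pi$ be the configuration of example $i$ under the weights $\Phi_{u_0}\theta\in B(2R)$. As $H$ is $K$-Lipschitz,
\[
\|\pi-\pi_i\|\le2RK+2R\le4K^{-1}\chi^{-n}\le\epsilon/2 .
\]
By \eqref{eq:flow}, the configuration of example $i$ under $\Phi_{u_0+js/r}\theta$ is $\pi+\frac{js}re_i$. Claim \ref{claim:scramble} and \eqref{eq:frozen} show that $yh_{\Phi_u\theta}(x_i)\ge3$ for at least one of the $r$ values $u=u_0+js/r$. This holds for every $u_0\in[0,s/r)$, so the set of such $u\in[0,s]$ has measure at least $s/r\ge s/N$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{agarwal} N. Agarwal, P. Awasthi and S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.

\bibitem{allenzhu} Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

\bibitem{ags} L. Ambrosio, N. Gigli and G. Savar\'e. {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.

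\bibitem{bala} K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

\bibitem{bombari} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bubeck} S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

\bibitem{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

\bibitem{dalalyan} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. {\em J. Royal Statistical Society B}, 2017.

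\bibitem{daniely19} A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. arXiv:1911.09873, 2019.

\bibitem{daniely20} A. Daniely. Memorizing Gaussians with no over-parameterizaion via gradient decent on neural networks. arXiv:2003.12895, 2020.

\bibitem{dfs} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.

\bibitem{das} A. Das, D. Nagaraj and A. Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. COLT, 2023.

\bibitem{ge} R. Ge, R. Wang and H. Zhao. Mildly overparametrized neural nets can memorize training data efficiently. arXiv:1909.11837, 2019.

\bibitem{holley} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. {\em J. Statistical Physics}, 1987.

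\bibitem{karhadkar} K. Karhadkar, M. Murray and G. Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.

\bibitem{liu} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. FOCS, 2024.

\bibitem{montanari} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. {\em Annals of Statistics}, 2022.

\bibitem{nguyen} Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.

\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. {\em IEEE J. Selected Areas in Information Theory}, 2020.

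\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 2012.

\bibitem{vardi} G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.

\bibitem{hdp} R. Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{vershynin} R. Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938, 2020.

\bibitem{welling} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.

\bibitem{yun} C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. NeurIPS, 2019.

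\bibitem{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

\bibitem{zougu} D. Zou and Q. Gu. An improved analysis of training over-parameterized deep neural networks. NeurIPS, 2019.

\end{thebibliography}

\end{document}
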